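\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\Hess}{\mathrm{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Risk Bounds for Unsupervised Cross-Domain Mapping:\\
The Discriminator Must See Farther than the Generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
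A shallow convolutional generator that is trained only to match a target distribution often finds the correct correspondence between two image domains, and a few extra layers destroy it. We prove that alignment is governed by the ratio between the receptive field $r$ of the generator and the receptive field $L$ of the discriminator.

Assuming that the source image is a local function of the target image, we show the following. (i) For an arbitrary target distribution, every generator with discrepancy $\rho$ reproduces the leading self-supervised features of the correct output, up to an orthogonal matrix. The error is $O(r/L+\rho)$ times a spectral condition number of the target. (ii) This condition number is bounded for all uniformly log-concave image models with a $1/|\xi|^\alpha$ spectrum, $2\le\alpha<4$. For these, the only solutions are, approximately, the correct image and its negative. (iii) For Gaussian models we bound the pixel risk and prove a converse: when $r\gg L$, some generator has a vanishing discrepancy and an output that is uncorrelated with the correct one.

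The bounds hold for all measurable generators with the given receptive field. They do not depend on width or weights, and they use no circularity constraint and no paired sample.
\end{abstract}

\section{Introduction}

In unsupervised cross-domain mapping, the learner sees samples from two distributions $D_A$ and $D_B$ and has to recover the mapping $y$ that sends each source image to its counterpart. Composing $y$ with any transformation that preserves $D_B$ gives another mapping that fits the data equally well \citep{gwb,moriakov}. Adversarial methods nevertheless work \citep{kim,zhu}.

\citet{gbw} attribute this success to the simplicity of the generator. They bound the risk by the discrepancy, the diameter of the set of solutions, and an approximation term that involves the unknown $y$. That the last two terms are small is supported by experiments. Those experiments also show three things that call for an explanation. Circularity losses can be removed at little cost. Alignment disappears abruptly when layers are added to the generator. The norms of the weights do not indicate where this happens.

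Existing identifiability results do not address these observations. They treat linear mappings \citep{gulrajani}, or require several matched pairs of distributions \citep{sf}. The closest one is due to \citet{shrestha}. They prove that, under structural conditions, an invertible mapping equals $y$ if it matches the distributions exactly, has the sparsest possible Jacobian, and fits one paired sample. Their theorem does not cover approximate matching, or generators that see more pixels than necessary. \citet{richardson} argue empirically that convolutional translators succeed because they are biased toward local transformations.

We prove that locality is enough, provided that it is measured against the discriminator. Two distant crops of a real image agree on certain things. A generator that cannot see both crops has no way to create such an agreement, so it must take it from its input. If the discriminator sees both crops, the generator must reproduce the strongest agreement that exists, and there is essentially one way of doing so. A generator that sees farther than the discriminator is under no such constraint.

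Several ingredients of this argument are known. Features that maximize the agreement between two views go back to maximal correlation \citep{breiman} and to \citet{becker}, and they underlie the spectral theory of contrastive learning \citep{haochen}. Distinct singular values of a pair distribution identify decoders that act on one symbol at a time \citep{mariooryad}, which corresponds to $r=0$. The principle that local operations cannot create distant correlations is standard in physics \citep{bravyi}. The difficulty for $r>0$ is that the generator draws on a larger crop than the one it writes, so it is not a symmetry of any fixed pair distribution.

\section{Contributions}

\begin{enumerate}
\item Thm.~\ref{thm:main} is a risk bound for arbitrary image distributions. It contains neither the diameter of the set of solutions nor an approximation term. The unknown alignment enters only through its radius, and the rate in $r/L$ is optimal.
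\item Thm.~\ref{thm:logconcave} proves the spectral gap that this bound needs for a family of non-Gaussian, non-stationary models with a power-law spectrum. No genericity assumption is made.
\item Thm.~\ref{thm:gauss} locates the loss of alignment at $r\asymp L$ for Gaussian models, uniformly in the image size. The critical depth of the generator is therefore set by the depth of the discriminator.
\item Sec.~\ref{sec:nonunique} treats the case in which the source does not determine the target.
\end{enumerate}

\section{Background}

\subsection{Terminology and Notations}

Pixels are indexed by the torus $V=\mathbb{Z}_n^2$, and $W(u,t)$ is the square with center $u$ and integer radius $t$. The frequencies are $\xi\in\frac{2\pi}{n}\mathbb{Z}^2\cap(-\pi,\pi]^2$. We put $\hat g(\xi)=\sum_xg_xe^{-i\xi\cdot x}$, and write $\int$ for the average over frequencies, so that $\int|\hat g|^2=\|g\|_2^2$. Other averages are denoted by $\avg$. The Hessian of $U$ is $\Hess_U$, and $\Delta$ is the discrete Laplacian.

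Fix a smooth, even, non-negative function $\kappa$ supported in $(-1,1)^2$, with $\kappa(0)>0$. The blur $\kappa_\ell$ is proportional to $\kappa(\cdot/\ell)$ and has sum one.

The constants $c,C>0$, and those in $\lesssim$ and $\asymp$, are absolute in Thm.~\ref{thm:main}. Elsewhere they depend only on the parameters $\alpha,C_0$ of Def.~\ref{def:power}.

\subsection{Local Mappings and Local IPMs}

A mapping is \emph{$r$-local} if its output at each pixel $u$ is a measurable function of the input on $W(u,r)$ and of noise variables $(\omega_x)_{x\in W(u,r)}$. The noise variables are independent of each other and of the input. The function may depend on $u$. Radii add under composition. A convolutional encoder-decoder with $j$ stride-two layers on each side is $O(2^j)$-local, whatever its width and weights. Layers that pool over the whole image, such as instance normalization, are excluded.

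For a symmetric class $\cC$ of discriminators, the Integral Probability Metric (IPM) is
\[
\rho_{\cC}(D,D_B)=\sup_{d\in\cC}\{\E_Dd-\E_{D_B}d\}.
\]
It is infinite if one of the expectations does not exist. We use discriminators that see one window $W(u,L)$, as in PatchGAN \citep{isola}. We write $\rho_L$ for the IPM of all such $d$, over all $u$, with $\Var_{D_B}d\le1$. This is a local form of the Fisher IPM \citep{mroueh}. By Cauchy--Schwarz, $\rho_L^2$ is at most the largest $\chi^2$-divergence between the two distributions of a window.

\section{Problem Setup}\label{sec:setup}

A target image $Y\sim D_B$ and its source counterpart $X\sim D_A$ are related by
\begin{equation}\label{eq:model}
X=\bar y(Y),\qquad\text{where $\bar y$ is an unknown $r_0$-local mapping.}
\end{equation}
If $\bar y$ is deterministic and invertible, its inverse is the target function $y$. We also allow it to be noisy or non-invertible. An $r_1$-local generator $h$ has \emph{reach} $r=r_0+r_1$, and we take $r\ge1$. The distribution of $h(X)$ is denoted by $h\circ D_A$.

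The mapping $\Pi=h\circ\bar y$ is $r$-local and acts on the target domain. The alignment problem is whether $\Pi(Y)$ must be close to $Y$ when the two have nearly the same distribution. All discrepancies in this paper are between population distributions.

\subsection{Generators that See Farther than the Discriminator}

Bounded local discriminators cannot force a generator with a much larger radius to look at its input.

\begin{proposition}\label{prop:ignore}
Let $1\le L\le r<n/4$. For every $D_B$ there is an $r$-local generator whose output is independent of its input and is, on every window $W(u,L)$, within total variation distance $4L/r$ of $D_B$.
\end{proposition}

\begin{proof}
We use the random partition of \citet{ckr}. Let $\omega_x$ consist of a uniform label in $[0,1]$ and an independent sample from $D_B$. Pixel $u$ takes its value from the sample with the smallest label in $W(u,r)$. If the smallest label in $W(u,r+L)$ lies in $W(u,r-L)$, the entire window comes from one sample. This has probability $\big(\frac{2r-2L+1}{2r+2L+1}\big)^2\ge1-4L/r$.
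\end{proof}

\subsection{Power-Law Domains}

The power spectrum of natural images decays like $|\xi|^{-\alpha}$, with $\alpha$ near $2$ \citep{field,ruderman}. Our second and third theorems concern the following models.

\begin{definition}\label{def:power}
Let $2\le\alpha<4$, $S_0(\xi)=(1/n+|\xi|)^{-\alpha}$ and $\cE(g)=\int|\hat g|^2/S_0$. A \emph{power-law domain} is a centered distribution on $\mathbb{R}^V$ with a density proportional to $e^{-U}$, where $U\in C^2$ and $C_0^{-1}\cE\preceq\Hess_U\preceq C_0\cE$ everywhere, as quadratic forms.
\end{definition}

An example with $\alpha=2$ is the smoothness prior $U(v)=\sum_{u\sim u'}\varphi_{uu'}(v_u-v_{u'})+n^{-2}\|v\|_2^2$, with any even potentials that satisfy $\varphi_{uu'}''\asymp1$. Another is a centered stationary Gaussian field with spectral density $S\asymp S_0$.

Up to constants, the share of the image variance carried by details finer than $r$ is
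\[
\gamma(r)=\frac{\int w_rS_0}{\int S_0},\qquad w_r(\xi)=\min(1,r^2|\xi|^2).
\]
For $r\le n/8$, it is of order $\log(1+r)/\log n$ if $\alpha=2$, and of order $(r/n)^{\alpha-2}$ if $\alpha>2$.

\section{Risk Bounds for Local Cross-Domain Mapping}

\subsection{Risk Bounds}

In this section $D_B$ is arbitrary, and pixels may be vectors. Fix an integer $T$ and $m\ge2$ centers $u_1,\dots,u_m$ such that the squares $W(u_i,2T)$ are disjoint. For $T\le t\le2T$, let $\cF_t$ be the Hilbert space of tuples $f=(f_1,\dots,f_m)$, where $f_i$ is a centered, square-integrable function of the crop of $Y$ on $W(u_i,t)$. With $\bar f=\avg_if_i$, the norm and the \emph{disagreement} are
\[
\|f\|^2=\avg_i\E f_i^2,\qquad \cD(f)=\avg_i\E(f_i-\bar f)^2.
\]

\begin{definition}[Leading features]\label{def:features}
Let $\lambda_j(t)$ be the smaller of $1-1/m$ and $\inf_E\sup_{f\in E,\|f\|=1}\cD(f)$, where $E$ ranges over the $j$-dimensional subspaces of $\cF_t$. Given $k\ge1$, put
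\[
\gap=\min_{T\le t\le2T}\{\lambda_{k+1}(t)-\lambda_k(t)\},\qquad
\lambda_*=\lambda_k(T)+\gap,\qquad \Gamma=\lambda_*/\gap.
\]
If $\gap>0$, the min-max principle provides orthonormal eigenvectors $\phi^1_t,\dots,\phi^k_t$ of $\cD$ with eigenvalues $\lambda_1(t),\dots,\lambda_k(t)$. We fix Borel versions of them. The \emph{leading features} of crop $i$ are $\Phi_{t,i}=(\phi^1_{t,i},\dots,\phi^k_{t,i})$.
\end{definition}

These are the $k$ whitened features on which different crops of one image agree best. Let $\cC_T$ consist of the functions
\[
\pm f_i,\qquad\pm\avg_if_i^2,\qquad\pm\lambda_*^{-1}\avg_i(f_i-\bar f)^2,
\]
for all $t$ and all unit vectors $f$ in the span of $\phi_t^1,\dots,\phi_t^k$. These discriminators see only a window that contains the crops. For fixed $m$, its radius can be taken to be $L\asymp T$.

\begin{theorem}[Cross-domain mapping with local generators]\label{thm:main}
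Assume Eq.~\ref{eq:model}, $\gap>0$ and $1\le r\le T$, and let $\cC\supseteq\cC_T$. There is a $t\in[T,2T]$, determined by $D_B$, the crops, $k$ and $r$, with the following property. For every generator $h$ of reach at most $r$, there is an orthogonal $k\times k$ matrix $Q$ such that
\begin{equation}\label{eq:main}
\avg_i\E\big\|\Phi_{t,i}(h(X))-Q\,\Phi_{t,i}(Y)\big\|_2^2\ \lesssim\ k\,\Gamma\left(\frac rT+\rho_{\cC}(h\circ D_A,D_B)\right).
\end{equation}
\end{theorem}

The proofs of all theorems are in Appendix~\ref{sec:proofs}.

\subsection{Analyzing the Bound}

The left side of Eq.~\ref{eq:main} compares the output with the correct image. The right side depends only on the reach and on the two unpaired distributions. The theorem also gives a meaning to the word ``analogous'': the generator must preserve what one part of an image says about another.

\paragraph{From features to pixels.} Let $\Phi=(\Phi_{t,i})_i$, with the norm averaged over $i$. Suppose that a $K$-Lipschitz decoder $G$ recovers a pixel with error $e=\E\|Y_u-G(\Phi(Y))\|_2^2$, and that this reconstruction loss belongs to $\cC$. The triangle inequality gives
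\[
\E\|h(X)_u-G(Q\Phi(Y))\|_2^2\lesssim e+\rho_{\cC}+K^2k\Gamma(r/T+\rho_{\cC}).
\]
The only freedom left to the generator is then the matrix $Q$, which is a sign when $k=1$.

\paragraph{A condition on the target is needed.} If the pixels are independent, every $\lambda_j$ equals $1-1/m$, and a generator can resample each pixel. If the image has a single, uniformly distributed gray level, every $\lambda_j$ is zero, and a generator can rearrange the gray levels. In both cases the discrepancy is zero.

\paragraph{The rate $r/T$ is optimal.} Let $Y$ be constant on columns, and let the column values be Gaussian with covariance $e^{-|i-j|/T}$, $0\le i,j<n$. Take two crops whose centers are $5T$ columns apart, away from the ends of this range. The columns form a Markov chain, so Mehler's formula gives $\lambda_j(t)=(1-e^{-j(5-2t/T)})/2$. Thus $\Gamma\lesssim1$ for $k=1$, and the leading features are the values of the two facing columns. A horizontal shift by $r$ has zero discrepancy on the crops, and its error is $2(1-e^{-r/T})\ge r/T$.

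\section{Consequences of the Bound}

\subsection{Power-Law Domains Admit Only Two Solutions}

From here on, $m=2$, $k=1$, $u_1=u$ and $u_2=u+(7T,0)$.

\begin{theorem}\label{thm:logconcave}
Let $D_B$ be a power-law domain.
\begin{enumerate}
\item[(i)] If $T\le cn$, then $\Gamma\lesssim1$.
\item[(ii)] For every $\varepsilon>0$ there is a $\delta=\delta(\varepsilon,\alpha,C_0)>0$ with the following property. Let $\cC$ contain $\cC_T$ and the indicators of all events on $W(u,10T)$. Let $h$ have reach $r$, and assume that $r/T$, $T/n$ and $\rho_{\cC}(h\circ D_A,D_B)$ are at most $\delta$. Let $b(v)$ be the local brightness $(\kappa_T*v)_u$ or, if $\gamma(T)\le\delta$, the pixel value $v_u$. Let $q(v)=\mathbb{P}[b(Y)\le b(v)]$ be its percentile. Then
\[
\E|q(h(X))-q(Y)|\le\varepsilon\qquad\text{or}\qquad\E|q(h(X))-(1-q(Y))|\le\varepsilon.
\]
\end{enumerate}
\end{theorem}

The second alternative is the photographic negative. It cannot be excluded when $U$ is even.

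\subsection{The Threshold}

For a generator $h$, define the normalized pixel risk up to one global sign:
\[
\cR(h)=\min_{\pm}\frac{\E\|h(X)\pm Y\|_2^2}{\E\|Y\|_2^2}.
\]

\begin{theorem}\label{thm:gauss}
Let $D_B$ be a stationary Gaussian power-law domain, and let $1\le L<n/2$.
\begin{enumerate}
\item[(i)] Every generator $h$ of reach $r$ satisfies
\begin{equation}\label{eq:pixel}
\cR(h)\ \lesssim\ \gamma(r)+\frac rL+\rho_L(h\circ D_A,D_B).
\end{equation}
\end{enumerate}
Assume now that $Y=y(X)$ for a function $y$, and that $\gamma(r)\le c$.
\begin{enumerate}
\item[(ii)] There is an $r$-local $\Pi$ such that $h=\Pi\circ y$ has $h\circ D_A=D_B$ and $\cR(h)\gtrsim\gamma(r)$.
\item[(iii)] If $r\ge CL$, there is an $r$-local $\Pi$ such that $h=\Pi\circ y$ has
\[
\rho_L(h\circ D_A,D_B)\lesssim(L/r)^{2-\alpha/2}\qquad\text{and}\qquad\E[h(X)_uY_u]=0\ \text{ for all }u.
\]
In particular, $\cR(h)\ge1$.
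\end{enumerate}
\end{theorem}

If $y$ and $\bar y$ are $O(r)$-local, the generators in (ii) and (iii) have reach $O(r)$. Parts (i) and (iii) use the same discrepancy, which includes unbounded discriminators. This is why Prop.~\ref{prop:ignore} does not suffice for (iii). The mapping in (iii) is a small convolutional network with a noise input: a blur, a pointwise nonlinearity, a second blur and a skip connection.

\subsection{Circularity and Depth}

The first prediction of \citet{gbw} is that circularity is unnecessary. Our upper bounds use neither a backward generator nor the invertibility of $h$, so they establish this in the setting of Sec.~\ref{sec:setup}.

Their second prediction is that one should use the shallowest generator that fits. Let the generator have $j$ strided layers on each side, and let the discriminator have $j'$. Then $r\asymp2^j$ and $L\asymp2^{j'}$, provided that $r_0\lesssim2^j$. For $\alpha=2$, Eq.~\ref{eq:pixel} reads
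\[
\cR(h)\lesssim\frac j{\log n}+2^{j-j'}+\rho_L .
\]
Depth has a gradual cost, which is unavoidable by (ii), and an abrupt one. To see the latter, fix a small tolerance $\varepsilon$ for the discrepancy and let $n$ be large. If $r\le\varepsilon L$, all admissible generators have risk $O(\gamma(r)+\varepsilon)$. If $r\ge C\varepsilon^{-2/(4-\alpha)}L$, one of them has risk at least $1$. The two regimes are $O(\log(1/\varepsilon))$ layers apart, and the norms of the weights play no role in the upper bound.

When $L\asymp n$, $\alpha\le3$ and $\gamma(r)\le c$, parts (i) and (ii) match. The worst risk under exact distribution matching is then of order $\gamma(r)$.

\section{The Non-Unique Case}\label{sec:nonunique}

When $\bar y$ loses information, many outputs are consistent with one input. Thm.~\ref{thm:main} still applies, and it shows that losing the leading features can be detected without paired data.

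\begin{corollary}
Under the assumptions of Thm.~\ref{thm:main}, every generator of reach at most $r$ satisfies
\[
\avg_i\E\big\|\Phi_{t,i}(Y)-\E[\Phi_{t,i}(Y)\mid X]\big\|_2^2\lesssim k\Gamma\big(r/T+\rho_{\cC}(h\circ D_A,D_B)\big).
\]
\end{corollary}

\begin{proof}
$Q^\top\Phi_{t,i}(h(X))$ predicts $\Phi_{t,i}(Y)$ from $X$ and independent noise. Its squared error is at least that of the conditional expectation.
\end{proof}

If the source does not determine these features, then no generator with $r\ll T$ fits the target distribution. If some generator fits, then all that fit agree on the features, up to orthogonal matrices.

\section{Conclusions}

Local distribution matching forces alignment when the discriminator sees much farther than the generator, and it can fail completely in the opposite case. This suggests an experiment, which we have not run: adding a strided layer to the discriminator should allow one more on each side of the generator.

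The results have limits. The true alignment must be local, so large changes of shape are not covered. The bounds assume that the discriminator class contains the stated functions, and they do not describe training. Thm.~\ref{thm:logconcave}(ii) gives no explicit rate. The converse in Thm.~\ref{thm:gauss}(iii) has a small positive discrepancy, and we do not know whether zero is attainable.

\appendix
\section{Proofs of the Main Results}\label{sec:proofs}

We prove the upper bounds for $Y'=\Pi(Y)$, where $\Pi$ is any $r$-local mapping. The theorems follow by taking $\Pi=h\circ\bar y$. The \emph{potential} of a distribution is the negative logarithm of its density.

\subsection{Useful Lemmas}

The first lemma is a standard stability form of Ky Fan's principle; compare \citet{vu}.

\begin{lemma}\label{lem:kyfan}
Let $\cD$ be a quadratic form on a Hilbert space, let $\psi^1,\dots,\psi^k$ be orthonormal, and let $\lambda_1\le\dots\le\lambda_k<\lambda_{k+1}$. Assume that, for all $f$,
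\begin{equation}\label{eq:spectral}
\cD(f)\ge\sum_{i\le k}\lambda_i\ip f{\psi^i}^2+\lambda_{k+1}\Big(\|f\|^2-\sum_{i\le k}\ip f{\psi^i}^2\Big).
\end{equation}
Then, for any orthonormal $e^1,\dots,e^k$, there is an orthogonal matrix $Q$ such that
\[
\sum_j\|e^j-(Q\psi)^j\|^2\le\frac2{\lambda_{k+1}-\lambda_k}\sum_j\big(\cD(e^j)-\lambda_j\big).
\]
\end{lemma}

\begin{proof}
Put $p_i=\sum_j\ip{e^j}{\psi^i}^2\le1$ and $\eta=\sum_i(1-p_i)$. Then
$\sum_j\cD(e^j)\ge\sum_i\lambda_ip_i+\lambda_{k+1}\eta\ge\sum_i\lambda_i+(\lambda_{k+1}-\lambda_k)\eta$.
The matrix $(\ip{e^j}{\psi^i})$ has singular values $s_i\le1$. If $Q$ is its orthogonal polar factor, the left side of the claim equals $2k-2\sum s_i\le2k-2\sum s_i^2=2\eta$.
\end{proof}

We use the following classical facts on log-concave distributions; see \citet{bl} for the first two. Marginals of log-concave functions are log-concave. If the potential of a real variable $Z$ has second derivative in $[a,a']$, then $\Var F(Z)\le a^{-1}\E F'(Z)^2$ (the Poincar\'e inequality). In that case $\Var Z\ge1/a'$ by the Cram\'er--Rao bound. A centered log-concave variable satisfies $\E Z^4\lesssim(\E Z^2)^2$.

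\begin{lemma}\label{lem:marginal}
Let $Z$ have a potential $U$ with $C_0^{-1}N\preceq\Hess_U\preceq C_0N$, where $N$ is a positive definite quadratic form. Let $J$ be a surjective linear map. Then the potential of $JZ$ satisfies the same bounds relative to $N_J(v)=\min\{N(g):Jg=v\}$. In particular, in a power-law domain,
\[
\Var\ip\nu Y\asymp\sup_g\frac{\ip\nu g^2}{\cE(g)}=\int|\hat\nu|^2S_0.
\]
\end{lemma}

\begin{proof}
Write $g=J^+v+g_0$, where $J^+v$ is the minimizer and $Jg_0=0$. Then $N(g)=N_J(v)+N(g_0)$. The function $e^{-U+N_J(v)/(2C_0)}$ is log-concave, and so is its integral over $g_0$. The function $e^{-U+C_0N_J(v)/2}$ is log-convex in $v$, and so is its integral, by H\"older's inequality.
\end{proof}

The next lemma is a variance bound for the two-block Gibbs sampler; see \citet{ascolani} for the entropy version. We include a short proof.

\begin{lemma}\label{lem:blocks}
Let $(Z_1,Z_2)$ have a $C^2$ potential $U$ with $N\preceq\Hess_U\preceq KN$, where $N$ is positive definite and block diagonal. Then $\Var f_1(Z_1)\le K\,\E(f_1(Z_1)-f_2(Z_2))^2$ for all square-integrable $f_1,f_2$.
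\end{lemma}

\begin{proof}
After a linear change of variables in each block, $N$ is the identity. Let $A_i=\nabla_i\cdot\nabla_i-\nabla_iU\cdot\nabla_i$ and $A=A_1+A_2$. For smooth, compactly supported $\psi$, integration by parts gives
\[
\E(A\psi)^2=\E\|\Hess_\psi\|_F^2+\E\ip{\Hess_U\nabla\psi}{\nabla\psi}.
\]
The same identity holds for $A_1$, with derivatives in the first block only. Hence $\E(A_1\psi)^2\le K\E(A\psi)^2$. Also $\E[f_1A_2\psi]=\E[f_2A_1\psi]=0$. Therefore,
\[
\E[f_1A\psi]=\E[(f_1-f_2)A_1\psi]\le\sqrt K\,\|f_1-f_2\|_{L^2}\|A\psi\|_{L^2}.
\]
The functions $A\psi$ are dense among the centered functions in $L^2$ \citep{cfm}, and the claim follows.
\end{proof}

For $1\le\ell\le n/8$, summation by parts gives $|\hat\kappa_\ell(\xi)|\lesssim(1+\ell|\xi|)^{-10}$. Since $\kappa_\ell$ is an even probability kernel on $W(0,\ell)$, we also have $0\le1-\hat\kappa_\ell\lesssim w_\ell$, and $\hat\kappa_\ell\ge1/2$ for $|\xi|\le1/(2\ell)$. Summing over dyadic shells and using $\alpha<4$, we obtain
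\begin{equation}\label{eq:shell}
\int|\xi|^2|\hat\kappa_\ell|\,(S_0+\ell^\alpha)+\int_{|\xi|\le1/\ell}|\xi|^2S_0\ \lesssim\ \ell^{\alpha-4}.
\end{equation}
Let $\chi_\ell=\chi(\cdot/\ell)$, where $\chi$ is smooth, equals one on $[-1,1]^2$ and is supported in $(-2,2)^2$. Define
\[
\|g\|_{(\ell)}^2=\int(1/\ell+|\xi|)^\alpha|\hat g|^2\ \ge\ \max\{\cE(g),\ell^{-\alpha}\|g\|_2^2\}.
\]

\begin{lemma}\label{lem:cutoff}
Let $1\le\ell\le n/8$.
(a) If $g$ is supported in a square of radius $3\ell$ and $|g|+\ell^2|\Delta g|\le M$ everywhere, then $\|g\|_{(\ell)}\lesssim M\ell^{1-\alpha/2}$.
(b) For every image $g$ there is a number $\bar g$ such that $\|\chi_\ell(g-\bar g)\|_{(\ell)}^2\lesssim\cE(g)$.
\end{lemma}

\begin{proof}
Since $\alpha\le4$, we have $\|g\|_{(\ell)}^2\lesssim\ell^{-\alpha}(\|g\|_2^2+\ell^4\|\Delta g\|_2^2)$. This proves (a).

For (b), split $g=g^{\rm lo}+g^{\rm hi}$ at $|\xi|=1/\ell$, and let $\bar g=g^{\rm lo}_0$. We have
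\[
(1+\ell|\xi|)^{\alpha/2}\le(1+\ell|\xi-\xi'|)^2(1+\ell|\xi'|)^{\alpha/2},\qquad\int(1+\ell|\xi|)^2|\hat\chi_\ell|\lesssim1.
\]
By Young's inequality, $\|\chi_\ell g^{\rm hi}\|_{(\ell)}^2\lesssim\|g^{\rm hi}\|_{(\ell)}^2\lesssim\cE(g)$. For $|\xi|\le1/\ell$, part (a) applies to $\chi_\ell(x)(e^{i\xi\cdot x}-1)$ with $M\lesssim\ell|\xi|$. By Cauchy--Schwarz and Eq.~\ref{eq:shell},
\[
\|\chi_\ell(g^{\rm lo}-\bar g)\|_{(\ell)}\lesssim\ell^{2-\alpha/2}\int_{|\xi|\le1/\ell}|\xi||\hat g|\lesssim\cE(g)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}

\paragraph{Choosing the crop size.} The spaces $\cF_t$ increase with $t$. Hence $\Lambda(t)=\sum_{j\le k}\lambda_j(t)$ is non-increasing, with values in $[0,k\lambda_*]$. The interval $[T,2T]$ contains $\lfloor T/r\rfloor\ge T/(2r)$ consecutive steps of length $r$. For one of them,
\begin{equation}\label{eq:pigeon}
\Lambda(t)-\Lambda(t+r)\le2k\lambda_*r/T.
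\end{equation}

\paragraph{Adding the noise.} Define $\cF'\supseteq\cF_{t+r}$ by allowing $f_i$ to depend also on the noise of $\Pi$ in $W(u_i,t+r)$. For $f\in\cF'$, write $f=\E[f\mid Y]+f^\perp$. The first summand lies in $\cF_{t+r}$. The crops are disjoint, so the $f_i^\perp$ are independent and centered given $Y$. Therefore,
\[
\cD(f)=\cD(\E[f\mid Y])+(1-1/m)\|f^\perp\|^2.
\]
Since $\lambda_{k+1}\le1-1/m$, Eq.~\ref{eq:spectral} holds on $\cF'$ with $\psi=\phi_{t+r}$ and the numbers $\lambda_j(t+r)$.

\paragraph{Comparing the features.} Let $\rho$ be the discrepancy of $Y'$. The left side of Eq.~\ref{eq:main} is at most $2k(1+\rho)+2k$, so we may assume that $\rho\le1/4$. By locality, $f^j=\phi_t^j(Y')-\E\phi_t^j(Y')$ belongs to $\cF'$.

The first two kinds of discriminators in $\cC_T$ show that $\|\sum_ja_jf^j\|^2\in[1-\rho-\rho^2,1+\rho]$ for every unit vector $a$. The Gram matrix $G$ of the $f^j$ thus satisfies $\|G-I\|_2\le2\rho$. The third kind gives $\cD(f^j)\le\lambda_j(t)+\rho\lambda_*$, because centering does not increase the disagreement. The family $e=G^{-1/2}f$ is orthonormal, and
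\[
\sum_j\cD(e^j)\le(1+4\rho)\big(\Lambda(t)+k\rho\lambda_*\big)\le\Lambda(t)+6k\rho\lambda_*,\qquad
\sum_j\|e^j-\phi_t^j(Y')\|^2\lesssim k\rho^2.
\]
Apply Lem.~\ref{lem:kyfan} to $e$, and also to $\phi_t(Y)$, whose total disagreement is $\Lambda(t)$. By Eq.~\ref{eq:pigeon}, these families are within squared distance $O(k\Gamma(r/T+\rho))$ of $Q_1\psi$ and $Q_2\psi$, respectively, for orthogonal $Q_1,Q_2$. The theorem follows with $Q=Q_1Q_2^\top$. \qed

\subsection{Proof of Thm.~\ref{thm:logconcave}}

We first show that features on which the two crops agree are close to functions of the brightness. We then show that the best such function is strictly monotone.

Let $a_i(v)=T^{1-\alpha/2}(\kappa_T*v)_{u_i}$, which is a function of crop $i$. Write $a_i=a_i(Y)$ and $s^2=\Var a_1$. By Lem.~\ref{lem:marginal} and Eq.~\ref{eq:shell},
\begin{equation}\label{eq:diff}
\E(a_1-a_2)^2\lesssim1,\qquad (a_1(g)-a_2(g))^2\lesssim\cE(g).
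\end{equation}
The same holds for any two centers at distance $O(T)$. Moreover, for $T\le cn$,
\[
s^2\gtrsim T^{2-\alpha}\int_{|\xi|\le1/(2T)}S_0\gtrsim\log(n/T),
\]
so we may assume that $s\ge1$. Let $z=(a_1+G)/s$, where $G$ is an independent standard Gaussian. By Lem.~\ref{lem:marginal}, applied to $(Y,G)$, the variable $z$ has a centered density $p=e^{-U_0}$ with $U_0''\asymp1$. For a pair $f$, put
\[
\mathsf E(f)=s^2\E(f_1-f_2)^2=4s^2\cD(f).
\]

\begin{lemma}\label{lem:reduce}
For $f\in\cF_t$, let $F(z)=\E[f_1\mid z]$. Then
\begin{equation}\label{eq:reduce}
s^2\E(f_1-F(z))^2+\E F'(z)^2\lesssim\mathsf E(f).
\end{equation}
Moreover, $\lambda_1(t)\asymp s^{-2}$ for all $t\in[T,2T]$.
\end{lemma}

\begin{proof}
Let $\bar\cE(v_1,v_2)$ be the least value of $\cE(g)$ over the images $g$ whose two crops are $v_1,v_2$. Put $N_1=\bar\cE(v_1,0)$ and $N_2=\bar\cE(0,v_2)$. We claim that
\begin{equation}\label{eq:blockdiag}
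\bar\cE(v_1,v_2)+a_1(v_1)^2\asymp N_1+N_2.
\end{equation}
Clearly $\bar\cE\le2N_1+2N_2$. Eq.~\ref{eq:diff}, applied to the minimizer for $(v_1,0)$, gives $a_1(v_1)^2\lesssim N_1$.

For the other direction, let $g$ be the minimizer for $(v_1,v_2)$, and let $\chi$ be $\chi_{2T}$ centered at $u_1$. It equals one on the first crop and zero on the second, so $N_1\le\cE(\chi g)$. With $\bar g$ from Lem.~\ref{lem:cutoff}(b),
\[
|a_1(g)-T^{1-\alpha/2}\bar g|\le T^{1-\alpha/2}\|\kappa_T\|_2\|\chi(g-\bar g)\|_2\lesssim\cE(g)^{1/2}.
\]
Both parts of Lem.~\ref{lem:cutoff} now give $\cE(\chi g)\lesssim\cE(g)+T^{2-\alpha}\bar g^2\lesssim\cE(g)+a_1(g)^2$. Finally, $N_2\le2\bar\cE+2N_1$. This proves Eq.~\ref{eq:blockdiag}.

Conditioning on $z$ adds $(sz-a_1(v_1))^2/2$ to the potential of the two crops. By Lem.~\ref{lem:marginal} and Eq.~\ref{eq:blockdiag}, the conditional Hessian is comparable to the block diagonal form $N_1+N_2$. Lem.~\ref{lem:blocks} gives
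\[
\Var(f_1\mid z)\lesssim\E[(f_1-f_2)^2\mid z].
\]
Differentiating the Gaussian likelihood gives $F'(z)=s\Cov(f_1,a_1\mid z)$. Since $a_1$ is log-concave, $\Var(a_1\mid z)\le1$. Eq.~\ref{eq:reduce} follows.

By the Poincar\'e inequality and Eq.~\ref{eq:reduce}, $\E f_1^2\lesssim\mathsf E(f)$, and then also $\E f_2^2\lesssim\mathsf E(f)$. Thus $\lambda_1(t)\gtrsim s^{-2}$. The pair $(a_1,a_2)$ gives the reverse bound.
\end{proof}

\begin{lemma}\label{lem:monotone}
Fix $\alpha$ and $C_0$. Consider a sequence of power-law domains and crops with $T/n\to0$, and unit vectors $f\in\cF_t$ with $\cD(f)\le(1+o(1))\lambda_1(t)$. Along a subsequence, $z$ converges in distribution to a variable $z_\infty$ with a positive, centered density, and there is a continuous, strictly monotone $F_\infty$ such that
\[
f_1-F_\infty(z)\to0\ \text{ in probability},\qquad\E[f_1z]\to\E[F_\infty(z_\infty)z_\infty].
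\]
\end{lemma}

\begin{proof}
\emph{Passing to the limit.} We have $s\to\infty$ and $\mathsf E(f)\asymp1$. Since $p$ is centered and $U_0''\asymp1$, the numbers $U_0(0)$ and $U_0'(0)$ are bounded. Along a subsequence, $p$ converges locally uniformly to a positive density $p_\infty$, with uniform Gaussian tails.

By Eq.~\ref{eq:reduce}, $\E[F(z)^2+F'(z)^2]\lesssim1$. Along a further subsequence, $F\to F_\infty$ locally uniformly, where $F_\infty$ is locally absolutely continuous and $F_\infty,F_\infty'\in L^2(p_\infty)$. Integration by parts and the bound $xU_0'(x)\ge cx^2-C$ give
\[
\E[z^2F(z)^2]\lesssim\E[F(z)^2+F'(z)^2].
\]
Hence $F(z)^2$ is uniformly integrable. Also $f_i-F(z)\to0$ in $L^2$ for $i=1,2$. This proves the two limits in the statement, and shows that $\Var F_\infty(z_\infty)=1$.

\emph{A competitor.} Let $\theta,\zeta$ be smooth functions with compactly supported derivatives, such that $|\theta|\le1$ and $\theta\zeta'=0$. Let $[\cdot]$ denote clipping to $[-M,M]$, where $M\ge|F_\infty|$ on the support of $\theta'$. With $z_i=a_i/s$, define
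\[
\Xi(x)=\zeta(x)-\int_0^x\theta'(x')F_\infty(x')\,dx',\qquad g_i=\theta(z_i)[f_i]+\Xi(z_i).
\]
Then $g_i$ is a bounded function of crop $i$, and
\[
g_1-g_2=\theta(z_1)([f_1]-[f_2])+\int_{z_2}^{z_1}\Big\{\theta'(x)\big([f_2]-[F_\infty(x)]\big)+\zeta'(x)\Big\}dx.
\]
The differences $z_i-z$ and $f_2-F_\infty(z)$ tend to zero in probability. So $s$ times the integral equals $(a_1-a_2)(\zeta'(z_1)+\epsilon)$, where $\epsilon$ is uniformly bounded and tends to zero in probability. The fourth moment of $a_1-a_2$ is bounded, and hence $(a_1-a_2)\epsilon\to0$ in $L^2$. Since $\theta\zeta'=0$, the two remaining terms are orthogonal. Therefore,
\[
\mathsf E(g)\le\mathsf E(f)+C\|\zeta'\|_\infty^2+o(1).
\]
On the other hand, $f$ is nearly a minimizer, so $\mathsf E(g)\ge(1-o(1))\,\mathsf E(f)\avg_i\Var g_i$. Take the limit along the sequence, and then let $M\to\infty$. The function $\Theta=\theta F_\infty+\Xi$ satisfies
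\begin{equation}\label{eq:compete}
\Theta'=\theta F_\infty'+\zeta',\qquad\Var\Theta(z_\infty)\le1+C\|\zeta'\|_\infty^2.
\end{equation}

\emph{Monotonicity.} Hoeffding's identity states that
\[
\Cov(\Theta_1(z_\infty),\Theta_2(z_\infty))=\iint\Theta_1'(x)\Theta_2'(x')K(x,x')\,dx\,dx',
\]
where $K(x,x')=\mathbb P[z_\infty\le\min(x,x')]\,\mathbb P[z_\infty>\max(x,x')]>0$. By the Poincar\'e inequality, the integral converges absolutely for derivatives in $L^2(p_\infty)$. In Eq.~\ref{eq:compete}, take $\zeta=0$ and let $\theta\to\operatorname{sign}F_\infty'$ almost everywhere. We obtain
\[
\iint|F_\infty'(x)F_\infty'(x')|K\ \le\ 1=\iint F_\infty'(x)F_\infty'(x')K.
\]
So $F_\infty$ is monotone, say non-decreasing.

Suppose that it is constant on an interval. Choose $\theta$ equal to one outside the interval and to zero on a subinterval. Let $\zeta=\eta\zeta_0$, where $\eta>0$ and $\zeta_0'\ge0$ is nonzero and supported in the subinterval. Eq.~\ref{eq:compete} gives
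\[
1+2\eta\Cov(F_\infty(z_\infty),\zeta_0(z_\infty))\le1+C\eta^2\|\zeta_0'\|_\infty^2.
\]
The covariance is positive, which is a contradiction for small $\eta$.
\end{proof}

\paragraph{Part (i).} We claim that $\lambda_2(t)\ge(1+c)\lambda_1(t)$ whenever $T\le cn$. Otherwise, there is a sequence with $T/n\to0$ and $\lambda_2(t)/\lambda_1(t)\to1$. Since $\lambda_1(t)\to0$, the truncation in Def.~\ref{def:features} is inactive. Hence $\cD\le(1+o(1))\lambda_1(t)$ on the unit sphere of a two-dimensional subspace. This sphere contains an $f$ with $\E[f_1z]=0$. By Lem.~\ref{lem:monotone}, a strictly monotone function of $z_\infty$ is uncorrelated with $z_\infty$, which is impossible.

By Lem.~\ref{lem:reduce}, $\gap\gtrsim s^{-2}\gtrsim\lambda_1(T)$, so $\Gamma\lesssim1$.

\paragraph{Part (ii).} Suppose that the claim fails along a sequence with $\delta\to0$. Take $t$ from Thm.~\ref{thm:main}, and apply Lem.~\ref{lem:monotone} to $f=\phi^1_t$. By Thm.~\ref{thm:main} and part (i), along a subsequence, $f_1(Y')-Qf_1(Y)\to0$ in $L^2$ for a fixed sign $Q$.

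Put $\tilde b=T^{1-\alpha/2}b/s$. Then $\tilde b(Y)-z\to0$ in $L^2$. For the pixel value, this uses $\Var(Y_u-(\kappa_T*Y)_u)\lesssim\gamma(T)\Var Y_u$, which follows from Lem.~\ref{lem:marginal}. Thus $f_1(Y)-F_\infty(\tilde b(Y))\to0$ in probability. The total variation distance between the windows of $Y$ and $Y'$ tends to zero, so the same holds for $Y'$.

Every limit in distribution $(z_\infty,z_\infty')$ of $(\tilde b(Y),\tilde b(Y'))$ therefore has both marginals equal to $p_\infty$, and satisfies $F_\infty(z_\infty')=QF_\infty(z_\infty)$. If $Q=1$, then $z_\infty'=z_\infty$. If $Q=-1$, then $z_\infty'$ is a strictly decreasing function of $z_\infty$, and their percentiles sum to one. The distribution function of $\tilde b(Y)$ converges uniformly. Hence one of the two expectations in the statement tends to zero along a subsequence, a contradiction. \qed

\subsection{Proof of Thm.~\ref{thm:gauss}}

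Let $S\asymp S_0$ be the spectral density, and let $\sigma^2=\int S$ be the variance of a pixel. We use the elementary estimate
\begin{equation}\label{eq:dirichlet}
\avg_{x\in W(0,r)}|1-e^{i\xi\cdot x}|^2\asymp w_r(\xi).
\end{equation}

\paragraph{Part (i).} Let $\rho=\rho_L$ and $\eta=r/L+\rho$. The square of a standard Gaussian has variance $2$. Hence, for weights $\nu$ supported in a window of radius $L$,
\begin{equation}\label{eq:quadratic}
\big|\E\ip\nu{Y'}^2-\E\ip\nu Y^2\big|\le\sqrt2\,\rho\,\E\ip\nu Y^2.
\end{equation}
In particular $\cR\le4+2\sqrt2\rho$, and we may assume that $\eta$ is small. Take $T=\lfloor cL\rfloor$, with $c$ so small that $10T\le L$, Thm.~\ref{thm:logconcave}(i) applies, and $s$ exceeds a large constant. Since $\eta$ is small, $r\le T$.

\emph{Step 1: one linear feature is preserved.} The maximal correlation between jointly Gaussian vectors is attained by linear functions \citep{kr}. Since $\lambda_1(t)$ is simple, $\phi_t^1$ is linear. By stationarity, its first component is $\ip{\mu^u}Y$, where $\mu^u$ is the translate by $u$ of a fixed $\mu$, and $\int|\hat\mu|^2S=1$. All functions in $\cC_T$ have variance at most $2$. Thm.~\ref{thm:main} gives signs $Q_u$ such that
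\begin{equation}\label{eq:feature}
\E\big(\ip{\mu^u}{Y'}-Q_u\ip{\mu^u}Y\big)^2\lesssim\eta\qquad\text{for all }u.
\end{equation}
A shift by $x\in W(0,r)$ is $r$-local and has zero discrepancy. Applying Thm.~\ref{thm:main} to it gives
\begin{equation}\label{eq:shift}
\E\ip{\mu^{u+x}-\mu^u}Y^2\lesssim r/L,
\end{equation}
once we check that the better sign is $+1$. In Lem.~\ref{lem:reduce}, $F$ is now linear. So $\ip{\mu^u}Y$ is within $O(1/s)$ in $L^2$ of a multiple of $a_1$, with a coefficient that is independent of $u$ and at most $1/s$ in absolute value. By Eq.~\ref{eq:diff}, the left side of Eq.~\ref{eq:shift} is $O(s^{-2})<2$. The two features are therefore positively correlated, as required.

By Eqs.~\ref{eq:quadratic}--\ref{eq:shift}, $|Q_u-Q_{u'}|\lesssim\sqrt\eta$ for adjacent $u,u'$. Thus $Q_u$ is constant. Replacing $Y'$ by $-Y'$ if necessary, we take $Q_u=1$. Averaging Eq.~\ref{eq:shift} over $x$ gives
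\begin{equation}\label{eq:regular}
\int w_r|\hat\mu|^2S\lesssim r/L.
\end{equation}

\emph{Step 2: the linear response is a bounded polynomial.} The residual of $Y$ after regression on its restriction to $W(u,r)$ is independent of $Y'_u$. Hence the orthogonal projection of $Y'_u$ onto the linear functions of $Y$ has the form $\sum_{x\in W(0,r)}\pi_{u,x}Y_{u+x}$. Put $\bar\pi_x=\avg_u\pi_{u,x}$ and $P(\xi)=\sum_x\bar\pi_xe^{-i\xi\cdot x}$. This is a trigonometric polynomial of degree at most $r$ in each variable, defined for all real $\xi$. For all weights $\nu,\tilde\nu$,
\begin{equation}\label{eq:cross}
\avg_u\E\big[\ip{\nu^u}{Y'}\ip{\tilde\nu^u}Y\big]=\int P\,\hat\nu\,\overline{\hat{\tilde\nu}}\,S.
\end{equation}
Take $\tilde\nu=\bar\pi*\nu$. By Cauchy--Schwarz and Eq.~\ref{eq:quadratic},
\begin{equation}\label{eq:dominate}
\int|P|^2|\hat\nu|^2S\le2\int|\hat\nu|^2S\qquad\text{if $\nu$ is supported in }W(0,L).
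\end{equation}
This extends to complex $\nu$, because $S$ and $|P|^2$ are even.

Let $M=\max|P|$ be attained at $\xi_0\in[-\pi,\pi]^2$. Bernstein's inequality states that each partial derivative of $P$ is bounded by $rM$. So $|P|\ge M/2$ on the disc of radius $1/(4r)$ around $\xi_0$. Take $\nu=\Delta(\kappa_re^{i\xi_0\cdot x})$, for which
\[
|\hat\nu(\xi)|^2S(\xi)\asymp|\xi|^{4-\alpha}\hat\kappa_r(\xi-\xi_0)^2.
\]
Its integral is $\lesssim r^{-2}(|\xi_0|+1/r)^{4-\alpha}$. The disc contributes the same order: since $r/n$ is small, a fixed fraction of the frequencies in it satisfy $|\xi|\gtrsim|\xi_0|+1/r$. Eq.~\ref{eq:dominate} now gives $M\lesssim1$. The function $\operatorname{Re}P$ is even, so a second application of Bernstein's inequality gives
\begin{equation}\label{eq:bernstein}
|\operatorname{Re}P(\xi)-P(0)|\lesssim w_r(\xi).
\end{equation}

\emph{Step 3: all low frequencies are preserved.} By Eqs.~\ref{eq:quadratic}, \ref{eq:feature} and \ref{eq:cross}, $\int\operatorname{Re}P\,|\hat\mu|^2S\ge1-C\eta$. Eqs.~\ref{eq:regular} and \ref{eq:bernstein} imply that $P(0)\ge1-C\eta$. Consequently,
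\[
\avg_u\E[Y'_uY_u]=\int\operatorname{Re}P\cdot S\ge\sigma^2\big(1-C\eta-C\gamma(r)\big).
\]
Together with $\E Y_u'^2\le(1+\sqrt2\rho)\sigma^2$, this proves (i).

\paragraph{Part (ii).} The condition $\gamma(r)\le c$ forces $r/n$ to be small. By Eq.~\ref{eq:dirichlet}, some shift $x\in W(0,r)$ has $\E(Y_{u+x}-Y_u)^2\gtrsim\gamma(r)\sigma^2$. For every such shift this quantity is $O(\gamma(r)\sigma^2)$, so changing the sign only increases the risk.

\paragraph{Part (iii).} We fold the coarse brightness of the image and keep its details.

\emph{Step 1: the folding function.} Let $G$ be a standard Gaussian. We claim that for every $\theta\in[-1,0]$ there is an odd function $\psi$, with an absolute Lipschitz constant, such that $\psi(G)$ is standard Gaussian and $\E[G\psi(G)]=\theta$.

We describe its action on percentiles. Outside $I=[\frac12-a,\frac12+a]$, it sends $q$ to $1-q$. Inside, split $I$ into three pieces of relative lengths $e,1-2e,e$. Map each piece linearly onto $I$, in the order decreasing, increasing, decreasing. The resulting map is continuous and preserves Lebesgue measure. As $a\to1/2$ and $e\to0$, $\psi(G)\to G$ in $L^2$. Fix $a_0<1/2$ and $e>0$ for which the correlation is positive. For $a\in[0,a_0]$, the functions $\psi$ are uniformly Lipschitz, and the correlation varies continuously, starting from $-1$. This proves the claim.

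\emph{Step 2: the mapping.} Let $\ell=\lfloor r/2\rfloor$, and let $\omega$ be standard Gaussian white noise. Put
\[
\tilde Y=Y+\ell^{\alpha/2}\omega,\qquad A=\kappa_\ell*\tilde Y,\qquad\tau^2=\Var A_u,\qquad\beta(x)=\tau^{-2}\Cov(Y_{u+x},A_u).
\]
With $\Psi(a)=\tau\psi(a/\tau)-a$, applied pixelwise, define
\[
Y'=Y+\beta(0)\,\kappa_L*\Psi(A).
\]
This mapping has radius $\ell+L\le r$. By Gaussian regression,
\[
\E[Y'_uY_u]=\sigma^2-(1-\theta)B,\qquad B=\tau^{-2}\Big(\int\hat\kappa_\ell S\Big)\Big(\int\hat\kappa_\ell\hat\kappa_LS\Big).
\]
By Cauchy--Schwarz, $B\le\sigma^2$. The noise contributes $\ell^\alpha\|\kappa_\ell\|_2^2\asymp\ell^{\alpha-2}\lesssim\gamma(r)\sigma^2$ to $\tau^2$. Hence $\tau^2\gtrsim\ell^{\alpha-2}$, and $\tau^2$ and both integrals are $\sigma^2(1+O(\gamma(r)))$. It follows that $B\ge\sigma^2/2$ and $|\beta(0)|\le2$. We choose $\theta=1-\sigma^2/B\in[-1,0]$, which gives $\E[Y'_uY_u]=0$.

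\emph{Step 3: the discrepancy.} By stationarity, it suffices to consider $W(0,L)$. The field $Y-\beta A_0$ is independent of $A_0$, and $A_0+\Psi(A_0)$ is distributed like $A_0$. Therefore $Y^\circ=Y+\beta\Psi(A_0)$ has distribution exactly $D_B$. On $W(0,L)$ we have $Y'=Y^\circ+g$, where
\[
g=\beta(0)\,\kappa_L*\big[(\Psi(A)-\Psi(A_0))\mathbf 1_{W(0,2L)}\big]+\Psi(A_0)\,\chi_L\,(\beta(0)-\beta).
\]
The image $g$ is a function of $\tilde Y$, and is supported in $W(0,3L)$.

By Eq.~\ref{eq:shell}, $\Var(A_x-A_0)\lesssim L^2\ell^{\alpha-4}$ for $x\in W(0,2L)$. The same equation shows that the second differences of the even function $\beta(x)=\tau^{-2}\int\hat\kappa_\ell S\cos(\xi\cdot x)$ are $O(\ell^{\alpha-4}/\tau^2)$. Also $|\kappa_L|+L^2|\Delta\kappa_L|\lesssim L^{-2}$, and $\Psi$ is Lipschitz with $\Psi(0)=0$. Thus
\[
|g|+L^2|\Delta g|\lesssim\avg_{x\in W(0,2L)}|A_x-A_0|+\frac{|A_0|}\tau\cdot\frac{L^2\ell^{\alpha-4}}\tau .
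\]
The last factor is $\lesssim L^2\ell^{\alpha/2-3}\le L\ell^{\alpha/2-2}$. By Lem.~\ref{lem:cutoff}(a),
\[
\|g\|_{(L)}^2\lesssim(L/r)^{4-\alpha}Z,
\]
where $Z$ is a convex combination of squares of centered Gaussians with variances at most one.

Given $\tilde Y$, the fields $Y^\circ+g$ and $Y^\circ$ are Gaussian with the same covariance, and their means differ by $g$. Their precision form, evaluated at $g$, is $\int(1/S+\ell^{-\alpha})|\hat g|^2\lesssim\|g\|_{(L)}^2$. The conditional $\chi^2$-divergence is therefore at most $\exp(C\|g\|_{(L)}^2)-1$. This divergence is jointly convex and does not increase under restriction to a window. Hence
\[
\rho_L^2\le\E\exp\big(C(L/r)^{4-\alpha}Z\big)-1\lesssim(L/r)^{4-\alpha},
\]
where the last step uses Jensen's inequality and that $L/r$ is small. \qed

\end{document}
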